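# The Optimal Polynomial Rate of Deconvolution for Almost Every Supersmooth Markov Chain on the Circle

Claude

*Autonomous unpublished manuscript*

The joint densities of a stationary Markov chain on the circle are to be recovered from observations with additive i.i.d. noise. The transition density is positive and has Fourier coefficients $O(\exp\{-b|j|^\alpha-b|k|^\alpha\})$, with $\alpha$ and $b$ known. For almost every such transition density, and every known noise law with nonvanishing Fourier coefficients, we obtain the rate $n^{-\gamma+o(1)}$, where $\gamma=1/4$ for $\alpha\geqslant1$ and $\gamma=1/(2+2^{2-\alpha})$ for $\alpha<1$. This exponent is optimal whenever the noise coefficients decay faster than $e^{-c|k|^\alpha}$ for every $c$, a case in which independent signals admit no polynomial rate. For unknown centered noise whose coefficients are bounded below by some $c_1\exp(-c_2|k|^\beta)$, we obtain the rate $n^{-\gamma/3+o(1)}$.

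*Key words and phrases:* deconvolution of multivariate densities, hidden Markov chains, supersmooth noise, optimal rates, unknown noise.

## I. INTRODUCTION

Suppose that a stationary process $\{X_i\}$ with values in $\mathbb T=R/2\pi Z$ is observed through

$$Y_i=X_i+\varepsilon_i \pmod{2\pi},\qquad i=1,\dots,n. \tag{1.1}$$

The errors $\varepsilon_i$ are i.i.d. and independent of the signal, with law $h$ and characteristic function $\phi_h$. We wish to estimate the joint density $f(\mathbf x;p)$ of $X_1,\dots,X_p$ for each $p\geqslant1$.

For independent signals the problem is very difficult when $\phi_h$ decays exponentially. Densities of finite smoothness can be estimated only at logarithmic rates (Carroll and Hall [6], Fan [9], and, on the circle, Efromovich [8]). Even for supersmooth densities the rates are slower than every power of $n$ when the noise has the higher order of smoothness (Butucea and Tsybakov [3]).

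The theory for dependent signals has largely reproduced these rates. Masry [17] proved asymptotic normality of kernel estimators of $f(\mathbf x;p)$ for mixing processes. He observed that, with exponentially decaying $\phi_h$, slow convergence and dominant bias limit the use of that result. Comte, Dedecker, and Taupin [7] recovered the i.i.d. rates adaptively under weak dependence, and Kulik [15] found them unchanged by long memory in the supersmooth case. Lacour [16] treated Markov signals, including supersmooth ones, and again obtained the i.i.d. rates for the stationary density. For Markov signals in unknown noise, Gassiat, Le Corff, and Lehéricy [10] proved identifiability and consistency and left the rates open. In [11] they obtained logarithmic rates for independent vectors with dependent coordinates.

For chains with finitely many states, dependence is known to help. It can identify unknown noise (Gassiat and Rousseau [12]). Generic chains are identified from short blocks even when there are more states than output symbols (Allman, Matias, and Rhodes [1], Huang *et al.* [13]). Quantitative versions are due to Sharan *et al.* [18] and Bhaskara *et al.* [2].

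We show that, for typical supersmooth Markov signals on the circle, dependence makes the rate polynomial, with an exponent that does not deteriorate however smooth the noise is. Let $\alpha$ be the order of smoothness of the transition density, as in (1.3) below, and put

$$\theta=\max\{1,2^{1-\alpha}\},\qquad \gamma=\frac1{2(1+\theta)}. \tag{1.2}$$

Thus $1/6<\gamma\leqslant1/4$. In Section II we attain the rate $n^{-\gamma+o(1)}$ for almost every transition density, assuming only that $\phi_h$ is known and does not vanish on the integers (Theorem 2.1). In Section III we show that $\gamma$ cannot be improved when the noise is smoother than the signal (Theorem 3.1). In particular, for analytic transition densities in Gaussian noise the optimal exponent is exactly $1/4$. Section IV gives the rate $n^{-\gamma/3+o(1)}$ for unknown centered noise of finite order (Theorem 4.1).

We borrow two ideas from the finite-state theory. One is to compare two models through the linear map that relates their functions of the past and of the future, as in [13]. The other is to bound singular values by leaving out columns and using anticoncentration, as in [2]. The new steps are a recursion that builds high frequencies from a bounded number of low ones, a sharp bound on that linear map in infinite dimensions, and a perturbation which shows that the bound is attained.

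We now fix the notation. Densities and inner products refer to normalized Lebesgue measure on $\mathbb T$. Put $e_j(x)=e^{\mathrm ijx}$ and $u[j]=\langle u,e_j\rangle$, and let $M_k$ be multiplication by $e_k$. The signal is a stationary Markov chain with transition density

$$q(x,y)=\sum_{j,k}Q_{jk}\,e_j(x)e_{-k}(y)$$

and invariant density $f=f(\cdot\,;1)$. Here $(Q_{jk})$ is the matrix of the operator $Qu(x)=\int q(x,y)u(y)\,dy$, so that $Q_{j0}=\delta_{j0}$ and $Q_{-j,-k}=\overline{Q_{jk}}$. The constants $\alpha,b>0$ are known throughout. Put $\omega(j)=b|j|^\alpha$ and $w_j=e^{-\omega(j)}$, and let $\mathscr Q_B$ be the class of transition densities with

$$q\geqslant1/B,\qquad |Q_{jk}|\leqslant Bw_jw_k. \tag{1.3}$$

This is a class of analytic functions for $\alpha=1$ and a Gevrey class for $\alpha<1$. We write $D=\operatorname{diag}(w_j)$ and $\Xi=D^{-1}QD^{-1}$.

Take any $q^0\in\bigcup_B\mathscr Q_B$ and any $\tau>0$ with $\tau(\sum w_j)^2<\min q^0$. Let $\Pi$ be the law of the transition density given by

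$$Q_{jk}=Q^0_{jk}+\tau w_jw_k\,\xi_{jk},\qquad j\in Z,\ k\geqslant1, \tag{1.4}$$

where the $\xi_{jk}$ are independent and uniform on the unit disc. Each $\Pi$ is carried by some $\mathscr Q_B$. A statement holds for *almost every* $q$ if it holds $\Pi$-almost surely for every choice of $q^0$ and $\tau$. This is a form of prevalence (Hunt, Sauer, and Yorke [14]).

For $\mathbf k\in Z^p$ put $\phi_h(\mathbf k)=\prod_t\phi_h(k_t)$ and

$$\Phi_q(\mathbf k)=E\exp\Big(\mathrm i\sum_{t=1}^pk_tX_t\Big)=\langle M_{k_1}QM_{k_2}\cdots QM_{k_p}1,f\rangle. \tag{1.5}$$

With $\mathbf Y_j=(Y_{j+1},\dots,Y_{j+p})$, the empirical characteristic function is

$$\hat\phi_n(\mathbf k)=\frac1{n-p+1}\sum_{j=0}^{n-p}e^{\mathrm i\mathbf k\cdot\mathbf Y_j}.$$

Our estimator $\hat q_n$ is a measurable minimizer of

$$\max_{\mathbf k\in\{-K_n,\dots,K_n\}^{p_n}}\big|\Phi_q(\mathbf k)-\hat\phi_n(\mathbf k)/\phi_h(\mathbf k)\big| \tag{1.6}$$

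over a compact class $\mathscr G_{\Lambda_n}$. The class and the slowly growing integers $K_n,p_n$ are specified in Section II. The estimator $\hat f_n(\mathbf x;p)$ is the joint density of the stationary chain with transition density $\hat q_n$.

We say that the noise is smoother than the signal if

$$|\phi_h(k)|=O(e^{-c|k|^\alpha})\qquad\text{for every }c>0. \tag{1.7}$$

Gaussian noise satisfies (1.7) for all $\alpha<2$. For independent signals, discarding a null set does not produce a polynomial rate.

**PROPOSITION 1.1.** *Assume (1.7). Let the $X_i$ be i.i.d. with density $f=1+2\tau\operatorname{Re}\sum_{k\geqslant1}\xi_kw_ke_k$, where the $\xi_k$ are independent and uniform on the unit disc and $\tau$ is small. For any estimators $\tilde f_n$, any $x_0$, and any $\delta>0$, the probability that $|\tilde f_n-f(x_0)|\leqslant n^{-\delta}$, averaged over $f$, tends to zero.*

*Proof.* Let $j$ be the least positive integer with $|\phi_h(j)|\leqslant n^{-2}$. By (1.7), $w_j=n^{-o(1)}$. Generating the sample with $\xi_j$ replaced by zero changes its law by $O(1/n)$ in total variation and makes $\tilde f_n$ independent of $\xi_j$. The probability is therefore $O(1/n+n^{-\delta}/w_j)$. ∎

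## II. RATES OF CONVERGENCE FOR THE CLASS OF NONVANISHING $\phi_h$

*Assumption 2.1.* The function $\phi_h$ is known, and $\phi_h(k)\neq0$ for every integer $k$.

In what follows $\Lambda$ and $N\geqslant\Lambda^2$ are powers of two, and

$$\eta=2(8/\Lambda)^\alpha,\qquad I_N=\{-N,\dots,N-1\},\qquad R_N=\exp\{\omega(N)/\ln N\}. \tag{2.1}$$

We take $\Lambda$ so large that $\eta$ is below a small constant depending only on $\alpha$. In particular, $\eta<1-2^{-\alpha}$. The subscript $[l]$ denotes the section of a matrix with both indices in $[-l,l]$.

Call $q$ *$(\Lambda,N)$-nondegenerate* if the following two conditions hold.

(i) The matrix

$$\mathbf A_{i,(a,m)}=\frac{Q_{i-a,m}}{w_iw_m},\qquad i\in I_N,\quad 0\leqslant a\leqslant\Lambda,\quad 1\leqslant m\leqslant4N/\Lambda, \tag{2.2}$$

has a right inverse of norm at most $R_N$, and the same is true with the adjoint $Q^*$ in place of $Q$.

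(ii) $\|\Xi_{[l]}^{-1}\|\leqslant R_N$ for all $l\leqslant N$.

Condition (ii) is used only in Section IV. The next two lemmas are proved in the Appendix.

**LEMMA 2.1.** *For each $\Lambda$ there is an integer $N_\Lambda$ with the following property. Let $\mathscr G_\Lambda$ be the set of $q\in\mathscr Q_\Lambda$ that are $(\Lambda,N)$-nondegenerate for all $N\geqslant N_\Lambda$. Then $\Pi(\mathscr G_\Lambda)\geqslant1-1/\Lambda$ whenever $\Pi$ is carried by $\mathscr Q_\Lambda$ and $\tau\geqslant1/\Lambda$.*

The set $\mathscr G_\Lambda$ is compact in the supremum norm. Since $\Lambda$ runs through powers of two, the Borel–Cantelli lemma shows that almost every $q$ belongs to $\mathscr G_\Lambda$ for all large $\Lambda$.

A *forward word* and a *backward word* with letters $k_1,\dots,k_l$ are, respectively, the expressions

$$M_{k_1}QM_{k_2}\cdots QM_{k_l}1\qquad\text{and}\qquad M_{k_1}Q^*M_{k_2}\cdots Q^*M_{k_l}f.$$

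The *cost* of a formal linear combination $U$ of words is the sum of the moduli of its coefficients. We write $U(q)$ for the function obtained by inserting the operator and invariant density of $q$. Every word has $L_1$ norm at most one. Hence a word with at least two letters, the first of which is $a$, has $k$th Fourier coefficient $O(w_{k-a})$, uniformly over $\mathscr Q_\Lambda$.

**LEMMA 2.2.** *For each $\Lambda$ there are $K_0$ and $N_0$ such that, for $q\in\mathscr G_\Lambda$, $N\geqslant N_0$, and $j\in I_N$, some combination $U_j$ of forward words satisfies*

$$U_j(q)[k]=\delta_{jk}\quad(k\in I_N),\qquad \operatorname{cost}(U_j)\leqslant e^{\eta\omega(N)}/w_j. \tag{2.3}$$

*Its words have between $2$ and $\log_2N$ letters, all of modulus at most $K_0$, and the first letter lies in $[0,\Lambda]$. The same holds for backward words.*

From this we shall deduce the basic stability bound.

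**LEMMA 2.3.** *For each $\Lambda$ there are $K=K(\Lambda)$ and $L_0=L_0(\Lambda)$ with the following property. Let $q,q'\in\mathscr G_\Lambda$, $L\geqslant L_0$, and $p\geqslant K\ln L$. If*

$$|\Phi_q(\mathbf k)-\Phi_{q'}(\mathbf k)|\leqslant e^{-L}\qquad\text{for all }\mathbf k\in\{-K,\dots,K\}^p, \tag{2.4}$$

*then $\|q-q'\|_\infty\leqslant\exp\{-(2\gamma-C\eta)L\}$, where $C$ depends only on $\alpha$.*

We can now complete the definition (1.6). Put $K_n=K(\Lambda_n)$ and $p_n=\lceil K_n\ln\ln n\rceil$, and let $\Lambda_n\to\infty$ so slowly that, for large $n$,

$$K_n\leqslant\ln\ln\ln n,\qquad L_0(\Lambda_n)\leqslant\tfrac13\ln n, \tag{2.5a}$$

$$\min_{|k|\leqslant K_n}|\phi_h(k)|\geqslant(\ln n)^{-1/2}. \tag{2.5b}$$

The estimator does not depend on $q^0$ or $\tau$.

**THEOREM 2.1.** *Let Assumption 2.1 hold. For almost every $q$, with probability one,*

$$\|\hat q_n-q\|_\infty\leqslant n^{-\gamma+o(1)},\qquad \sup_{\mathbf x}|\hat f_n(\mathbf x;p)-f(\mathbf x;p)|\leqslant n^{-\gamma+o(1)}\quad\text{for every fixed }p.$$

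**COROLLARY 2.1.** *Represent $X_i$ in $[0,2\pi)$, and suppose that $X_i+\varepsilon_i$ is observed on the real line, without reduction modulo $2\pi$. Then, for every known noise law, there are estimators for which the conclusion of Theorem 2.1 holds.*

*Remark 2.1.* The observation $Y_0$ sees frequency $j$ of $X_0$ with attenuation $\phi_h(j)$. By Lemma 2.2, the neighboring observations see it with attenuation about $w_j$, whatever the noise. A component of size $w_j$ can thus be detected when $w_j^2$ exceeds $n^{-1/2}$, which explains the exponent $1/4$. For $\alpha<1$ there is an additional ambiguity, visible only through the frequencies near $\pm j/2$. It has attenuation $w_{j/2}^2=w_j^\theta$ and leads to (1.2).

*Remark 2.2.* Theorem 2.1 is not uniform over $\mathscr Q_B$. Under (1.7) it cannot be, by Proposition 1.1, since these classes contain independent sequences. It does apply to almost every arbitrarily small perturbation (1.4) of such a sequence. The $o(1)$ term may decay very slowly, and we make no claim about the computation of $\hat q_n$ or about its limiting distribution.

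*Proof of Lemma 2.3.* Let $N$ be the least power of two with $\omega(N)\geqslant L$. Write $x\lesssim y$ if $|x|\leqslant e^{C\eta L}y$ for $L\geqslant L_0(\Lambda)$, with $C$ depending only on $\alpha$. This notation absorbs powers of $N$ and constants depending on $\Lambda$. Put $\bar w_k=\max_{|a|\leqslant\Lambda+1}w_{k-a}$. Since $\bar w_k=O(w_k^{1-\eta})$,

$$\sum_{|k|\geqslant l}\bar w_k^2\lesssim w_l^2,\qquad 0\leqslant l\leqslant N. \tag{2.6}$$

Let $U_j$ be the forward combinations of Lemma 2.2 for $q$, except that we take $U_0=1$. Let $V_i$ be the backward combinations for $q'$. Evaluate each family in the other model, and set

$$S_{kj}=U_j(q')[k],\qquad T_{ik}=\overline{V_i(q)[k]},\qquad i,j\in I_N,\ k\in Z.$$

The cost bound in (2.3) gives

$$S_{kj}\lesssim\bar w_k/w_j,\qquad T_{ik}\lesssim\bar w_k/w_i,\qquad S_{k0}=\delta_{k0}. \tag{2.7}$$

Let $(A,A')$ be one of the pairs $(I,I)$, $(M_1,M_1)$, $(Q,Q')$. For a forward word $U$ and a backward word $V$, the number $\langle AU,V\rangle$ is a value of (1.5). Shorter vectors $\mathbf k$ can be padded with zeros. Hence, if $K\geqslant2K_0+1$ is large enough, (2.3) and (2.4) give

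$$\langle A'U_j(q'),V_i(q')\rangle-\langle AU_j(q),V_i(q)\rangle\lesssim e^{-L}/(w_iw_j).$$

The Fourier coefficients of $V_i(q')-e_i$ vanish on $I_N$ and are $\lesssim\bar w_k/w_i$ elsewhere. Those of $A'U_j(q')$ are $\lesssim\bar w_k/w_j$. By (2.6), we may replace $V_i(q')$ by $e_i$ with an error $\lesssim w_N^2/(w_iw_j)$. In the same way we may replace $U_j(q)$ by $e_j$. Thus

$$(A'S-TA)_{ij}\lesssim e^{-L}/(w_iw_j),\qquad i,j\in I_N. \tag{2.8}$$

Put $R=L/(1+\theta)=2\gamma L$, and let $J$ be the largest integer with $\omega(J)\leqslant R$. Then $w_J\lesssim e^{-R}$. For indices in $[-J,J]$, the first two pairs in (2.8) yield

$$S_{ij}-T_{ij}\lesssim\frac{e^{-L}}{w_iw_j},\qquad S_{i+1,j+1}-S_{ij}\lesssim\frac{e^{-L}}{w_iw_j}. \tag{2.9}$$

We claim that, for $|i|,|j|\leqslant J$ and $\mu=\min\{\omega(i),\omega(j)\}$,

$$S_{ij}-\delta_{ij}\lesssim e^{-R+\mu},\qquad T_{ij}-\delta_{ij}\lesssim e^{-R+\mu}. \tag{2.10}$$

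By (2.9) the second bound follows from the first. To prove the first we sum the increments (2.9) along the diagonal through $(i,j)$.

Suppose first that $|i-j|\leqslant J$. Move to the point $(i-j,0)$, where $S$ equals $\delta_{ij}$. Every point $(i',j')$ on the way satisfies one of two conditions. Either $|i'|\leqslant|i|$ and $|j'|\leqslant|j|$, in which case $\omega(i')+\omega(j')\leqslant R+\mu$. Or $|i'|+|j'|=|i-j|$, in which case

$$\omega(i')+\omega(j')\leqslant\theta\,\omega(|i'|+|j'|)\leqslant\theta R.$$

Every increment is therefore $\lesssim e^{-L+\theta R+\mu}=e^{-R+\mu}$.

Suppose next that $|i-j|>J$, so that $i$ and $j$ have opposite signs. Move in the direction that increases the larger modulus, until it reaches $J$. The smaller modulus decreases to $|i-j|-J>0$, so that $\omega(i')+\omega(j')\leqslant R+\mu$ throughout. At the final point, (2.7) shows that one of $S_{i'j'}$ and $T_{i'j'}$ is $\lesssim w_Je^\mu$. By (2.9), both are $\lesssim e^{-R+\mu}$. This proves (2.10).

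For $|i|,|j|\leqslant J$, we now have by (2.6), (2.7), and (2.10)

$$(Q'S-Q')_{ij}\lesssim\sum_{|k|\leqslant J}w_k|S_{kj}-\delta_{kj}|+\sum_{|k|>J}w_k|S_{kj}|\lesssim e^{-R}+w_J^2/w_j\lesssim e^{-R}.$$

Similarly $(TQ-Q)_{ij}\lesssim e^{-R}$. The third pair in (2.8) then gives $Q'_{ij}-Q_{ij}\lesssim e^{-R}$ whenever $w_iw_j\geqslant e^{-R}$. By (1.3), the remaining coefficients contribute at most $2\Lambda e^{-(1-\eta)R}\sum_{i,j}(w_iw_j)^\eta\lesssim e^{-R}$ in all. Summing the Fourier series completes the proof. ∎

*Proof of Theorem 2.1.* Since $q\geqslant1/B$, two copies of the chain can be coupled at each step with probability at least $1/B$. The Doob martingale of $\sum_je^{\mathrm i\mathbf k\cdot\mathbf Y_j}$, relative to the filtration of $\{(X_t,Y_t)\}$, therefore has increments $O(p_n+B)$. Azuma's inequality gives

$$P\big[|\hat\phi_n(\mathbf k)-E\hat\phi_n(\mathbf k)|>n^{-1/2}\ln n\big]\leqslant4\exp\{-c(\ln n)^2/(p_n+B)^2\}. \tag{2.11}$$

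Fewer than $n$ vectors occur in (1.6), and $p_n\leqslant(\ln\ln n)^2$ for large $n$. With probability one, none of the events in (2.11) occurs for large $n$. By (2.5b), the criterion (1.6) at the true $q$ is then at most $n^{-1/2}(\ln n)^{p_n+1}$.

Almost every $q$ eventually belongs to $\mathscr G_{\Lambda_n}$. The pair $q,\hat q_n$ then satisfies (2.4) with $L=(\frac12-o(1))\ln n$. Since $\eta\to0$, Lemma 2.3 gives the first assertion.

The same coupling gives $\|\hat f_n(\cdot\,;1)-f\|_1\leqslant B\|\hat q_n-q\|_\infty$. One more transition converts this into a bound of the same order in the supremum norm. The second assertion now follows from $f(\mathbf x;p)=f(x_1)\prod_{t<p}q(x_t,x_{t+1})$. ∎

*Proof of Corollary 2.1.* Impose only (2.5a). It suffices to replace $\hat\phi_n(\mathbf k)/\phi_h(\mathbf k)$ in (1.6) by an estimate of $\Phi_q(\mathbf k)$ with error $n^{-1/2+o(1)}$.

Choose $c\in(0,1]$ with $|\phi_h|\geqslant1/2$ on $[-c,c]$. Put $G(z)=E\exp(\mathrm iz\sum k_tX_t)$ and $d=\lceil2\ln n/\ln\ln n\rceil$. The bound (2.11) also holds for real vectors, so $G$ can be estimated within $2^{p_n}n^{-1/2}\ln n$ at each of the nodes $z_l=lc/(dK_n)$, $0\leqslant l\leqslant d$.

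Extrapolate to $G(1)=\Phi_q(\mathbf k)$ by Lagrange's formula. The moduli of the weights have sum at most $(2eK_n/c)^d=n^{o(1)}$. The interpolation error is at most $(2\pi K_np_n)^{d+1}/(d+1)!=n^{-2+o(1)}$. ∎

## III. OPTIMALITY FOR THE CLASS OF $\phi_h$ WITH RAPID DECAY

We return to the circular observations (1.1).

*Assumption 3.1.* The noise satisfies (1.7).

Under this assumption the noise has a smooth density on $\mathbb T$, again denoted by $h$. We use the standard forgetting property of the filter (Cappé, Moulines, and Rydén [4, Section 4.3]). If a transition density lies between two positive constants, then the conditional law of $X_m$ given $Y_1,\dots,Y_m$ changes by at most $C\kappa^m$ in total variation when the law of $X_0$ is changed. Here $C$ and $\kappa<1$ depend only on the two constants.

**THEOREM 3.1.** *Let Assumption 3.1 hold. Fix $\Pi$ as in (1.4), $x_0\in\mathbb T$, and $0<\delta<1$. For any estimators $\tilde f_n$ based on (1.1), which may depend on $h$ and $\Pi$,*

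$$\int P_q\big[|\tilde f_n-f(x_0)|\leqslant n^{-\gamma-3\delta}\big]\,\Pi(dq)\leqslant n^{-\delta+o(1)}. \tag{3.1}$$

**COROLLARY 3.1.** *Under Assumption 3.1, for any sequence of estimators and almost every $q$, with probability one,*

$$\limsup_{n\to\infty}\frac{\ln|\tilde f_n-f(x_0)|}{\ln n}\geqslant-\gamma.$$

*The same holds for the supremum-norm error of any estimators of $f(\cdot\,;p)$, $p\geqslant1$. Thus, under Assumptions 2.1 and 3.1, the optimal exponent is exactly $\gamma$.*

The corollary follows from the Borel–Cantelli lemma along $n=2^l$ and, for $p>1$, by integrating out $p-1$ coordinates.

*Remark 3.1.* Some condition on the noise is needed. If $\ln|\phi_h(k)|=o(|k|^\alpha)$, then truncated Fourier inversion already gives the rate $n^{-1/2+o(1)}$; compare [16].

*Proof of Theorem 3.1.* We conjugate $Q$ by an operator that nearly commutes with multiplication by the noise density. Let $\Pi$ be carried by $\mathscr Q_B$. All bounds below are uniform over $q\in\mathscr Q_B$.

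Let $j$ be the least positive even integer with $w_j\leqslant n^{-\gamma}$, so that $w_j=n^{-\gamma+o(1)}$. Put $\mathscr I=\{j/2,\dots,2j\}$ if $\alpha<1$, and $\mathscr I=\{j\}$ if $\alpha\geqslant1$. Define

$$Fe_l=e^{\mathrm ijx_0}e_{l-j},\qquad Fe_{-l}=e^{-\mathrm ijx_0}e_{j-l}\qquad(l\in\mathscr I),$$

and let $F$ annihilate the other basis vectors. Then $F$ preserves real functions, $F1=0$, and each row and column of $F$ has at most two nonzero entries. For $l\in\mathscr I$ we have $w_jw_{l-j}\leqslant w_l\leqslant w_{l-j}$. Hence the entries of $D^{-1}FD$ are bounded by $1$, and those of $DFD^{-1}$ by $1/w_j$.

For $0\leqslant t\leqslant n^{-\gamma-\delta}$ put $\tilde Q_t=e^{-tF}Qe^{tF}$. Then

$$D^{-1}\tilde Q_tD^{-1}=\exp(-tD^{-1}FD)\,\Xi\,\exp(tDFD^{-1}), \tag{3.2}$$

and each entry of this matrix differs from that of $\Xi$ by at most $n^{-\delta+o(1)}$. Also $\tilde Q_t1=1$. For large $n$, therefore, $\tilde Q_t$ has a transition density $\tilde q_t\in\mathscr Q_{2B}$, with invariant density $\tilde f^{(t)}=e^{tF^*}f$. Now

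$$(F^*f)(x_0)=2\operatorname{Re}\sum_{l\in\mathscr I}f[l-j]\,e_{l-j}(x_0).$$

This equals $2$ if $\alpha\geqslant1$, and it tends to $2f(x_0)\geqslant2/B$ if $\alpha<1$. The operator $F^*$ has norm at most $2$ on absolutely convergent Fourier series. Consequently, for large $n$,

$$\frac{\partial}{\partial t}\tilde f^{(t)}(x_0)\geqslant1/B. \tag{3.3}$$

We next compare the laws of the observations. Let $H$ be multiplication by $h(y-\cdot)$, so that $H=\sum_kh_kM_k$ with $|h_k|=|\phi_h(k)|$. For a matrix $A$, write $|A|_1=\sum_{i,l}|A_{il}|$.

Consider the part of $F$ that acts on positive frequencies; the other part is symmetric. Its commutator with $M_k$ has an entry of modulus one in position $(l+k-j,l)$ when exactly one of $l$ and $l+k$ belongs to $\mathscr I$, and has no other nonzero entries. There are at most $2|k|$ such $l$. For each of them, $l$ and $l+k$ lie within $|k|$ of an endpoint $v$ of $\mathscr I$. For every $\zeta\in(0,1)$ we then have

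$$w_lw_{l+k-j}\leqslant(w_vw_{v-j})^{1-\zeta}\exp(C_\zeta|k|^\alpha).$$

Each endpoint satisfies $w_vw_{v-j}\leqslant w_j^\theta$. Summing over $k$ with the help of (1.7), we obtain

$$|D(FH-HF)D|_1\leqslant w_j^{\theta-o(1)}$$

uniformly in $y$. Put

$$\Delta=e^{tF}He^{-tF}-H=\int_0^te^{sF}(FH-HF)e^{-sF}\,ds.$$

The matrices $De^{sF}D^{-1}$ and $D^{-1}e^{-sF}D$ have bounded absolute row and column sums. Since $\gamma(1+\theta)=1/2$,

$$|D\Delta D|_1\leqslant\rho_n,\qquad \rho_n=n^{-1/2-\delta+o(1)}. \tag{3.4}$$

Let $H_s,\Delta_s$ correspond to $y=y_s$. Under $\tilde q_t$, the density of $(Y_1,\dots,Y_m)$ is

$$\langle\tilde Q_tH_1\tilde Q_t\cdots H_m\tilde Q_t1,\tilde f^{(t)}\rangle=\langle Q(H_1+\Delta_1)Q\cdots(H_m+\Delta_m)Q1,f\rangle. \tag{3.5}$$

Expand the product. The term without any $\Delta_s$ is the density under $q$. In any other term, consider a maximal run $Q\Delta_sQ\cdots\Delta_{s+r-1}Q$. By (1.3) and (3.4), its kernel has modulus at most $C(B\rho_n)^r$. The kernel of $QH_sQ\cdots H_{s+r-1}Q$ is at least $B^{-r-1}$. Distinct maximal runs share no factor $Q$, and all the other factors are positive operators. The ratio of the two densities therefore differs from one by at most $(1+C\rho_n)^m-1$.

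Apply this to blocks of length at most $m+1$, where $m=\lceil(\ln n)^2\rceil$, and use the forgetting property. The conditional densities of $Y_s$ given $Y_1,\dots,Y_{s-1}$ under $q$ and $\tilde q_t$ then differ by $O(m\rho_n+\kappa^m)$, uniformly in $s$ and in the observations. Both are at least $1/(2B)$. By the chain rule, the Kullback–Leibler divergence between the laws of the whole sample is $O(n(m\rho_n+\kappa^m)^2)$. Pinsker's inequality gives

$$\|P_q-P_{\tilde q_t}\|_{TV}\leqslant n^{-\delta+o(1)}. \tag{3.6}$$

It remains to make the perturbation compatible with $\Pi$. Choose $J\geqslant2j$ with $w_J\leqslant n^{-3}$ and $J=O((\ln n)^{1/\alpha})$. Let $q_t$ have the coefficients of $\tilde q_t$ when both indices lie in $[-J,J]$, and those of $q$ otherwise. Then $\|q_t-\tilde q_t\|_\infty\leqslant n^{-3+o(1)}$, and the same bound holds for the invariant densities. Thus (3.6) also holds for $q_t$.

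By (3.2), the map $q\mapsto q_t$ acts as a real-affine map on $O(J^2)$ of the coordinates $\xi_{ik}$ and fixes the others. It moves each coordinate by at most $n^{-\delta+o(1)}$, and its Jacobian differs from one by at most $n^{-\delta+o(1)}$. The image of $\Pi$ is therefore within $n^{-\delta+o(1)}$ of $\Pi$ in total variation.

Let $\mathscr A(q)$ be the event in (3.1). The last observation and (3.6) give

$$\int P_q[\mathscr A(q)]\,\Pi(dq)\leqslant\int P_q[\mathscr A(q_t)]\,\Pi(dq)+n^{-\delta+o(1)}.$$

Take $t=ln^{-\gamma-2\delta}$ for the integers $0\leqslant l\leqslant n^\delta$. By (3.3), the corresponding events $\mathscr A(q_t)$ are disjoint for large $n$. Averaging over $l$ proves (3.1). ∎

## IV. RATES OF CONVERGENCE FOR UNKNOWN $\phi_h$

*Assumption 4.1.* (i) $\phi_h(1)>0$.

(ii) $|\phi_h(k)|\geqslant c_1\exp(-c_2|k|^\beta)$ for all integers $k$ and some unknown positive constants $c_1,c_2,\beta$.

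Condition (i) centers the noise. Some such condition is necessary, because a rotation can be moved from the noise to the signal. Condition (ii) covers Gaussian, Cauchy, gamma, and Laplacian noise.

Call a sequence $\phi(k)$, $|k|\leqslant K$, *$L$-admissible* if $\phi(0)=1$, $\phi(1)>0$, $\phi(-k)=\overline{\phi(k)}$, and $1/L\leqslant|\phi(k)|\leqslant1$. As before, $\phi(\mathbf k)=\prod_t\phi(k_t)$.

**LEMMA 4.1.** *In Lemma 2.3, replace (2.4) by*

$$|\phi(\mathbf k)\Phi_q(\mathbf k)-\phi'(\mathbf k)\Phi_{q'}(\mathbf k)|\leqslant e^{-L}\qquad\text{for all }\mathbf k\in\{-K,\dots,K\}^p,$$

*where $\phi$ and $\phi'$ are $L$-admissible. Then, after an increase of $L_0(\Lambda)$ and $C$,*

$$\|q-q'\|_\infty\leqslant\exp\{-(2\gamma/3-C\eta)L\}.$$

Choose $\Lambda_n\to\infty$ subject to (2.5a) with this $L_0$. Let $\check q_n$ be obtained by minimizing $\max_{\mathbf k}|\phi(\mathbf k)\Phi_q(\mathbf k)-\hat\phi_n(\mathbf k)|$, with $\mathbf k$ as in (1.6), jointly over $q\in\mathscr G_{\Lambda_n}$ and $(\ln n)^{1/2}$-admissible $\phi$. This estimator uses no knowledge of $h$.

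**THEOREM 4.1.** *Let Assumption 4.1 hold. For almost every $q$, with probability one,*

$$\|\check q_n-q\|_\infty\leqslant n^{-\gamma/3+o(1)}.$$

*The corresponding estimators of $f(\cdot\,;p)$ converge uniformly at the same rate for every fixed $p$.*

*Remark 4.1.* We do not know whether the loss of the factor $3$ is necessary.

*Proof of Lemma 4.1.* We keep the notation $N$ and $\lesssim$ from the proof of Lemma 2.3. Put $r_k=\phi'(k)/\phi(k)$. In the model $q'$, evaluate all words with $r_kM_k$ in place of $M_k$, and rescale the coefficients of $V_i$ so that $V_i(q')$ is unchanged. These operations, and division by $\phi(\mathbf k)$, introduce factors $L^{O(\ln L)}\lesssim1$.

Define $S$ and $T$ as before. Then (2.7) holds. The proof of (2.8) applies to the pairs

$$(A,A')=(Q,Q')\qquad\text{and}\qquad(A,A')=(QM_kQ,\ r_kQ'M_kQ'),\quad|k|\leqslant K,$$

because for these pairs no two letters fall at the same time point.

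Put $\delta=e^{-L/3}$, and now let $J$ be the largest integer with $\omega(J)\leqslant L/6$. Set

$$\Sigma=DSD^{-1},\quad\Theta=D^{-1}TD,\quad G'=\Xi'\Sigma,\quad G=\Theta\Xi,\quad C_k=DM_kD.$$

For $|i|,|j|\leqslant J$, the bound (2.8) becomes

$$(G'-G)_{ij}\lesssim\delta,\qquad(r_k\Xi'C_kG'-GC_k\Xi)_{ij}\lesssim\delta. \tag{4.1}$$

By (2.6) and (2.7),

$$\sum_{|l|\geqslant|j|}|\Sigma_{lj}|\lesssim1,\qquad\sum_{|l|\geqslant|i|}|\Theta_{il}|\lesssim1. \tag{4.2}$$

We first extend (4.2) to sums over all $l$. Put $u^0=e_0$ and, for $1\leqslant|j|\leqslant J$,

$$u^j=e_j-\Xi_{[|j|-1]}^{-1}(\Xi_{lj})_{|l|<|j|}.$$

The vector $u^j$ is supported in $[-|j|,|j|]$, and $(\Xi u^j)_l=0$ for $|l|<|j|$. By condition (ii), the matrix with columns $u^j$ has norm $\lesssim1$. So does its inverse: if $x=\sum c_ju^j$, then $c_{\pm l}$ are the coordinates $\pm l$ of $\Xi_{[l]}^{-1}$ applied to the restriction of $\Xi x$ to $[-l,l]$. Define row vectors $v^i$ from $\Xi'$ in the same way, so that $(v^i\Xi')_l=0$ for $|l|<|i|$.

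If $|i|\geqslant|j|$, then $v^i\Xi'\Sigma u^j\lesssim1$ by the first part of (4.2). If $|i|\leqslant|j|$, then $v^i\Theta\Xi u^j\lesssim1$ by the second part. By (4.1), these two numbers differ by an amount $\lesssim\delta$. Hence all entries of $G'_{[J]}$ and $G_{[J]}$ are $\lesssim1$. Using (4.2) again and inverting $\Xi'_{[J]}$ and $\Xi_{[J]}$, we obtain the same bound for $\Sigma_{[J]}$ and $\Theta_{[J]}$. Thus (4.2) holds for the full sums, and $G'_{lj}\lesssim1$ and $G_{il}\lesssim1$ for every $l\in Z$.

We may now replace every matrix in the second part of (4.1) by its section $[J]$, with an error $\lesssim w_J^2\lesssim\delta$. We may also replace $G_{[J]}$ by $G'_{[J]}$. Multiply on the left by $(\Xi'_{[J]})^{-1}$ and on the right by $\Xi_{[J]}^{-1}$. Let $x_l$ and $y_l$ be the diagonal entries of $G'_{[J]}\Xi_{[J]}^{-1}$ and $(\Xi'_{[J]})^{-1}G'_{[J]}$, respectively. The entry in position $(k+l,l)$ gives

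$$r_kx_l-y_{k+l}\lesssim\delta,\qquad|k|,|l|\leqslant K.$$

Since $\Xi e_0=\Xi'e_0=\Sigma e_0=e_0$, we have $x_0=1$. Taking $l=0$, and then $k=0$, shows that $y_l-r_l\lesssim\delta$ and $x_l-r_l\lesssim\delta$. Therefore

$$r_kr_l-r_{k+l}\lesssim\delta,\qquad|k|,|l|,|k+l|\leqslant K.$$

Since $r_{-1}=r_1>0$ and $r_0=1$, it follows that $r_1-1\lesssim\delta$. By induction, $r_k-1\lesssim\delta$ for $|k|\leqslant K$. Consequently $\Phi_q(\mathbf k)-\Phi_{q'}(\mathbf k)\lesssim\delta$ for vectors of length $\lceil K\ln L\rceil$. Lemma 2.3, with $(1/3-C\eta)L$ in place of $L$, completes the proof. ∎

*Proof of Theorem 4.1.* By Assumption 4.1 and (2.5a), the restriction of $\phi_h$ to $[-K_n,K_n]$ is $(\ln n)^{1/2}$-admissible for large $n$. Repeat the proof of Theorem 2.1, with Lemma 4.1 in place of Lemma 2.3. ∎

## APPENDIX

Fix $\Lambda$. Call a quantity *moderate* if its norm is at most $(Ne^{N^{\alpha-1}})^C$, with $C$ depending only on $\Lambda,\alpha,b$. Moderate quantities are smaller than $R_N$ for large $N$. The ratio $w_i/w_{i'}$ is moderate when $|i|\leqslant2N$ and $|i-i'|\leqslant\Lambda^2$.

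We use the inequality of Carbery and Wright [5]. If $\xi$ is uniform on a convex body and $g\not\equiv0$ is a nonnegative polynomial of degree at most $d$, then

$$P[g(\xi)\leqslant tEg(\xi)]\leqslant Cd\,t^{1/d}, \tag{A.1}$$

where $C$ is an absolute constant.

**LEMMA A.1.** *Let $\mathbf C$ be a square matrix of order at most $2N$ whose columns are divided into groups of at most $\Lambda$. Suppose that each group is a real-affine function, with moderate coefficients, of its own set of at most $2N$ variables, all variables being independent and uniform on the unit disc.*

*Suppose also that, for each group $c_1,\dots,c_d$ and every value of the other columns, there are orthonormal vectors $z_1,\dots,z_d$ orthogonal to those other columns with the following property. At some moderate complex values of the group's variables, the determinant of $\mathbf Z=(\langle c_a,z_l\rangle)$ has a moderate reciprocal.*

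*Then $\mathbf C^{-1}$ exists and is moderate with probability $1-O(N^{-3})$.*

*Proof.* Condition on the other groups. Then $\det\mathbf Z$ is a polynomial of degree at most $\Lambda$ in the real and imaginary parts of the group's variables. Expanding it in products of orthonormal polynomials on the disc gives, at any complex point $\xi'$,

$$|\det\mathbf Z(\xi')|\leqslant C_\Lambda\{N(1+\max_i|\xi_i'|)\}^\Lambda(E|\det\mathbf Z|^2)^{1/2}.$$

Hence $E|\det\mathbf Z|^2$ has a moderate reciprocal. By (A.1) with $t=N^{-8\Lambda}$ and Cramer's rule, $\mathbf Z^{-1}$ is moderate with probability $1-O(N^{-4})$. The coordinates of a vector $x$ that belong to this group have norm at most $\|\mathbf Z^{-1}\|\,\|\mathbf Cx\|$. A union bound over the groups finishes the proof. ∎

*Proof of Lemma 2.1.* It suffices to show that, for large $N$, nondegeneracy fails with probability $O(N^{-2})$, uniformly over the permitted $\Pi$.

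For condition (i) we use only the fact that the entries $Q_{im}$ with $i\neq0$ and $m\geqslant1$ contain independent uniform variables as in (1.4). The same is true of $Q^*$, so one argument covers both cases.

Put $P=\Lambda^2$ and $i^\circ=P\lfloor i/P\rfloor$. Call $i\in I_N$ *regular* if $i-i^\circ\geqslant\Lambda$. There are $\Lambda m_1$ regular rows, where $m_1=2N(\Lambda-1)/P$, and $2N/\Lambda$ other rows. Select from (2.2) the columns $(a,m)$ with $a<\Lambda$ and $m\leqslant m_1$, followed by the columns $(\Lambda,m)$ with $m_1<m\leqslant m_1+2N/\Lambda$. With the regular rows listed first, this gives a square matrix

$$\begin{pmatrix}\mathbf A_{11}&\mathbf A_{12}\\ \mathbf A_{21}&\mathbf A_{22}\end{pmatrix}. \tag{A.2}$$

Consider $\mathbf A_{11}$. Replace the factor $1/w_i$ in row $i$ by $1/w_{i^\circ}$, which is a moderate rescaling, and group the columns according to $m$. For $-N/P\leqslant u<N/P$ and $0\leqslant v<P-\Lambda$ put

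$$\lambda_{uv}=\exp\Big\{2\pi\mathrm i\,\frac{v+uP/(2N)}{P-\Lambda}\Big\},\qquad y_{uv}=\big(\lambda_{uv}^{-i}\,1\{i^\circ=uP\}\big)_{i\ \mathrm{regular}}.$$

The $\lambda_{uv}$ are the distinct $(\Lambda m_1)$th roots of unity. The $y_{uv}$ form an orthogonal basis, and each has norm at least one. Given orthonormal $z_1,\dots,z_\Lambda$, the Cauchy–Binet formula supplies a set $\mathscr S$ of $\Lambda$ pairs $(u,v)$ with

$$\big|\det(\langle y_{uv},z_l\rangle)_{(u,v)\in\mathscr S,\ l\leqslant\Lambda}\big|\geqslant(2N)^{-\Lambda/2}. \tag{A.3}$$

Give the variables of group $m$ the moderate values for which

$$\frac{Q_{im}}{w_{i^\circ}w_m}=\sum_{(u,v)\in\mathscr S}\lambda_{uv}^{-i}\,1\{i^\circ=uP\},\qquad i\in I_N,\quad i\neq i^\circ.$$

If $i$ is regular and $0\leqslant a<\Lambda$, then $i^\circ<i-a\leqslant i$. Column $(a,m)$ therefore equals $\sum_{\mathscr S}\lambda_{uv}^ay_{uv}$. Thus $\det\mathbf Z$ is the product of the determinant in (A.3) and a Vandermonde determinant whose nodes are at least $1/N$ apart. Lemma A.1 shows that $\mathbf A_{11}^{-1}$ is moderate with probability $1-O(N^{-3})$.

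Each entry of $\mathbf A_{22}$ contains a variable $\xi_{i-\Lambda,m}$, with $i-\Lambda\neq0$, that occurs nowhere else in (A.2). Condition on all the other variables, and apply Lemma A.1 to the Schur complement $\mathbf A_{22}-\mathbf A_{21}\mathbf A_{11}^{-1}\mathbf A_{12}$, with one column in each group. Its hypothesis holds because moderate values of the variables make a column equal to any prescribed unit vector. Hence (A.2) has a moderate inverse with probability $1-O(N^{-3})$, which gives (i).

For (ii), column $0$ of $\Xi_{[l]}$ is $e_0$, so we may delete row and column $0$. Group the columns $k$ and $-k$ together. They are exchanged by the conjugation $(x_i)\mapsto(\bar x_{-i})$. The span of the other columns is invariant under this conjugation, so its orthogonal complement contains orthonormal vectors $z_1,z_2$ that are fixed by it. Setting column $k$ equal to $z_1+\mathrm iz_2$ gives $|\det\mathbf Z|=2$. Lemma A.1 and a union bound over $l\leqslant N$ give (ii). ∎

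*Proof of Lemma 2.2.* Put $\|u\|_*=\sum_kw_k|u[k]|$. By induction on $N$ we construct combinations $U_j^N$, $j\in I_N$, with

$$\operatorname{cost}(U_j^N)\leqslant e^{\eta\omega(N)}/w_j,\qquad\|U_j^N(q)-e_j\|_*\leqslant w_N^{2-2\eta}/w_j. \tag{A.4}$$

The $o$-terms below depend only on $\Lambda,\alpha,b$. In particular, they do not depend on the letters used at earlier stages.

Let $N'=8N/\Lambda$, and suppose that (A.4) holds at $N'$. Let $\mathbf B$ be the right inverse of (2.2). For $j\in I_N$, the function $\sum_{a,m}\mathbf B_{(a,m),j}w_m^{-1}M_aQe_m$ has the same Fourier coefficients on $I_N$ as $w_je_j$. Define

$$W_j=\sum_{a,m}\mathbf B_{(a,m),j}\,w_m^{-1}M_aQU_m^{N'}.$$

Here $m\leqslant N'/2$, so that $w_m^{-2}\leqslant\exp\{2^{1-\alpha}\omega(N')\}$. By (1.3), $|(M_aQu)[i]|\leqslant\Lambda w_{i-a}\|u\|_*$. It follows that $W_j(q)[i]=w_i(\delta_{ij}+\mathscr E_{ij})$ for $i\in I_N$, where

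$$|\mathscr E_{ij}|\leqslant\exp\{o(\omega(N))-(2-2\eta-2^{1-\alpha})\omega(N')\}.$$

Since $\eta<1-2^{-\alpha}$ and $\omega(N')=\eta\omega(N)/2$, this is at most $1/(4N)$ for large $N$. The absolute column sums of $(I+\mathscr E)^{-1}$ are then at most $2$. Put

$$U_j^N=w_j^{-1}\sum_{l\in I_N}W_l\,\big((I+\mathscr E)^{-1}\big)_{lj}.$$

Then $U_j^N(q)[k]=\delta_{jk}$ on $I_N$ and, for large $N$,

$$w_j\operatorname{cost}(U_j^N)\leqslant\exp\{o(\omega(N))+(2^{1-\alpha}+\eta)\omega(N')\}\leqslant e^{2\omega(N')}=e^{\eta\omega(N)}.$$

Every word of $U_j^N$ begins with $M_aQ$, where $0\leqslant a\leqslant\Lambda$. With $\bar w_k$ as in Section II, we obtain for large $N$

$$\|U_j^N(q)-e_j\|_*\leqslant C_\Lambda\operatorname{cost}(U_j^N)\sum_{|k|\geqslant N}\bar w_k^2\leqslant w_N^{2-2\eta}/w_j.$$

The induction step is therefore valid for all $N\geqslant N_0$, if $N_0\geqslant N_\Lambda$ is large enough. It is identical for backward words.

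It remains to start the induction on the range $8N_0/\Lambda\leqslant N<N_0$. For forward words take $U_j^N=M_j1$. For backward words take $g_jf$, where $g_j$ is a partial Fourier sum of $e_j/f$. The functions $1/f$ are bounded in $C^1$, uniformly over $\mathscr Q_\Lambda$, so their Fourier series converge absolutely, uniformly over this class. The cost is therefore bounded by a constant depending only on $\Lambda,\alpha,b$, and the first part of (A.4) holds if $N_0$ is large. With $N_0$ now fixed, the second part holds once the degree $K_0\geqslant N_0$ of the partial sums is large enough.

Each induction step adds one letter and at least doubles $N$, so the words have at most $\log_2N$ letters. ∎
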